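# The Minimum Energy of Digital Gradient Aggregation in Federated Edge Learning with Many Heterogeneous Devices

Claude

*Autonomous unpublished manuscript*

## Abstract

In *federated edge learning* (FEEL), devices spend energy on computing gradients and then on uploading them. Designs for joint *computation-and-communication resource management* (C²RM) usually fix an access scheme and optimize within it. This work asks how much energy a round needs when every coding scheme is allowed. The server must reliably recover the finite-field sum of K independent uniform gradient words, using long blocks over a Gaussian uplink with known gains and no feedback. Each device chooses its CPU-GPU speeds and can transmit only after it finishes computing.

For fixed payload, bandwidth and latency, and bounded device heterogeneity, we determine the minimum sum energy up to a relative error O(log K/K). There is no restriction on the signal-to-noise ratio (SNR). The minimum decouples into K scalar problems, in each of which one device uses the whole band. The key result is a sharp, dimension-free inequality: independent interference of energy E destroys at most E/(2e) nats more information than unit Gaussian noise does.

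It follows that the many-user capacity for computing sums at SNR P, over all codes, is P/(2e) nats for P ≤ e and ½ ln P for P ≥ e. The many-user minimum energy per bit is therefore e times the Shannon limit. We also obtain an asymptotically optimal scheduling rule and an extension to frequency-selective channels.

## I. Introduction

Training a shared model on edge devices keeps their data local, but moves the cost of training to their batteries. In each round, a device computes a gradient and uploads it before a common deadline. Slower computation saves processor energy but leaves less time for uploading. Since processors and channels differ, devices prefer to start uploading at different times. The server, meanwhile, needs only the sum of their gradients. This work determines the least energy with which a large network can deliver that sum.

### A. Energy-Efficient Federated Edge Learning

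Computation and communication have been optimized jointly under frequency division [1], [2], and under time division and non-orthogonal access [3].

Our starting point is the work of Zeng, Du, Huang and Leung [1]. They model devices with a CPU and a GPU, and characterize the best frequency-division policy through equilibriums of energy rates. They observe that unequal computation times leave "spectrum holes", which they fill greedily. They also give a heuristic for device selection, and leave the scaling of latency with energy open.

In all these designs the server decodes each gradient. For a fixed band and deadline, this forces the energy to grow exponentially in K. Their optimal values therefore do not reveal the cost of aggregation itself.

### B. Computing Sums over the Air

A wireless channel adds its inputs, and analog aggregation uses this directly [4]. Reliable digital aggregation descends from the linear codes of Körner and Marton [5] and the computation codes of Nazer and Gastpar [6].

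At a common SNR P, lattice codes deliver a finite-field sum at ½ ln(P + 1/K) nats per real channel use [7], [8]. Unequal powers are treated in [9], [10], and lattice aggregation is applied to FEEL in [11].

The standard converse is the cut-set bound ½ ln(1 + P). It does not match the lattice rate. For many devices at low SNR, the energies implied by the two bounds differ by a factor approaching e, even when transmission in bursts is allowed. We know of no published converse that closes this gap.

### C. Contributions

- **A sharp interference inequality:** Theorem 1 bounds the information destroyed by arbitrary independent interference in terms of its energy alone. The constant 1/(2e) is optimal.
- **The many-device limit at every SNR:** We give bounds on reliable aggregation that meet as K grows. The converse applies to arbitrary encoders and decoders.
- **Energy-optimal C²RM:** Theorem 2 determines the minimum sum energy over processor speeds, upload windows and codes. Under bounded heterogeneity, the error is O(log K) in a total of order K.
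- **Scheduling and selective channels:** Sorting one scalar metric selects devices asymptotically optimally. The characterization extends to known frequency-selective channels.

The results concern exact recovery of a finite-field sum. They do not cover lossy aggregation, correlated gradients or feedback, and they do not give the exact optimum for fixed K.

## II. Models and Metrics

There are $K\ge2$ devices and one server. A round lasts $T$ seconds and occupies a band of $B$ Hz. Information is measured in nats unless stated otherwise.

### A. Federated Learning Model

Device $k$ represents its quantized gradient by a word $\mathbf g_k\in\mathbb F_q^d$, where $q$ is prime. The server must recover
$$\mathbf g=\mathbf g_1+\dots+\mathbf g_K .$$
The words are independent and uniform. The payload per device is $L$ bits, and we write $\tilde L=L\ln2$.

Our lower bounds also apply to recovering the integer sum of these words, since it determines $\mathbf g$. Our codes work for every tuple of inputs.

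### B. Model of Heterogeneous Computing

We use the model of [1]. A workload $W$ is split between a CPU and a GPU, whose powers at speed $f$ are $C_kf^3$ and $G_kf^3$. By [1, Proposition 1], the best split is in the ratio $\sqrt{G_k}:\sqrt{C_k}$, with both units finishing together. If device $k$ reserves the last $t_k\in(0,T)$ seconds for uploading, its computation energy is then
$$E_k^{\rm cmp}=\frac{a_kW^3}{(T-t_k)^2},\qquad a_k=\frac{C_kG_k}{(\sqrt{C_k}+\sqrt{G_k})^2}>0 .$$

### C. Multiple-Access Model

The noise density is $N_0$. The gain $h_k>0$ is known and constant during the round, and phases are compensated.

To formalize long-block coding, scale the payload and bandwidth by $m\to\infty$ and divide transmit energies by $m$. Thus $d=\lceil m\tilde L/\ln q\rceil$, and there are $n=\lfloor2mBT\rfloor$ real channel uses. After normalization, the server receives
$$\mathbf Y=\sum_{k=1}^K\mathbf X_k+\mathbf Z,\qquad \mathbf Z\sim\mathcal N(0,\mathbf I_n).$$
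The vector $\mathbf X_k$ vanishes outside the last $\lfloor2mBt_k\rfloor$ coordinates. Its cost is
$$E_k^{\rm cmm}=\frac{N_0}{2mh_k^2}\,\mathbb E\|\mathbf X_k\|^2 .$$

Each $\mathbf X_k$ is an arbitrary function of $(\mathbf g_k,Q)$, where $Q$ is shared randomness independent of the words and the noise. The decoder is an arbitrary function of $(\mathbf Y,Q)$. Private randomness can be included in $Q$. A sequence of codes is *reliable* if its probability of decoding $\mathbf g$ incorrectly tends to zero.

This model includes frequency division, dynamic spectrum sharing, non-orthogonal access and lattice coding.

### D. Performance Metric

An energy $E$ is *achievable* if, for some prime $q$ and windows $\{t_k\}$, a reliable sequence satisfies
$$\limsup_{m\to\infty}\sum_k\left(E_k^{\rm cmp}+E_k^{\rm cmm}\right)\le E .$$
The *minimum sum energy* $E^*$ is the infimum of the achievable energies. Asymptotic statements about $E^*$ use the following assumption.

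**Assumption 1** *(Bounded Heterogeneity).* The parameters $L,B,T,W,N_0$ are fixed. Also, $a_k\le a_{\max}$ and $0<h_{\min}\le h_k\le h_{\max}$, with bounds independent of $K$.

## III. Energy-Optimal C² Resource Management

We first bound the damage that one device's signal can do to the others. We then characterize aggregation at given powers, and finally optimize the powers together with the computation times.

### A. Information Destroyed by Interference

*1) Problem Formulation:* Consider the sum of all words except $\mathbf g_k$. If device $k$ were silent, the server could decode this partial sum by simulating the device. When device $k$ transmits, the partial sum must be almost hidden, for most $k$. Otherwise the server would learn most individual words, which a crowded channel cannot carry.

A typical device must therefore destroy about $L$ bits of information through independent additive interference. We need the least energy with which this can be done.

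*2) Successive Cancellation:* Let $V$ be any random variable, and let $\mathbf S,\mathbf X$ be random vectors in $\mathbb R^n$ with $\mathbb E\|\mathbf X\|^2<\infty$. In this subsection, $(V,\mathbf S)$, $\mathbf X$ and $\mathbf Z\sim\mathcal N(0,\mathbf I_n)$ are mutually independent. Define
$$J(c)=I(\mathbf X;\sqrt c\,\mathbf X+\mathbf Z),\qquad \Psi(p,\ell)=I(V;\sqrt p\,\mathbf S+\sqrt\ell\,\mathbf X+\mathbf Z).$$

**Lemma 1** *(One Cancellation Step).* Let $p,\ell,s>0$ and $c=\ell+s$. Define $p',\ell'>0$ by
$$\frac{\ell'}{1+\ell'}=\frac{\ell}{(1+s)(1+c)},\qquad \frac{p'}{1+\ell'}=\frac{p(1+s)}{1+c}. \tag{1}$$
Then
$$\Psi(p',\ell')\le\Psi(p,\ell)+J(\ell)+J(s)-J(c).$$

*Proof:* See Appendix A.

The lemma replaces a charge $J(c)$ by $J(\ell)+J(s)$, as if an interval of length $c$ were cut in two. We start with a unit interval and repeatedly cut its longest piece. The total charge never exceeds $\frac12\mathbb E\|\mathbf X\|^2$. Meanwhile the interference vanishes, and the signal level follows the product of $1+c$ over the pieces. For fine partitions this product approaches $e$.

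> **Theorem 1** *(Interference Inequality).* If $(V,\mathbf S)$, $\mathbf X$ and the standard Gaussian vector $\mathbf Z$ are mutually independent, then
> $$I(V;\mathbf S+\mathbf Z)\le I(V;\mathbf S+\mathbf X)+\frac{\mathbb E\|\mathbf X\|^2}{2e}. \tag{2}$$
> The constant $1/(2e)$ cannot be reduced.

*Proof:* See Appendix B.

**Remark 1** *(Related Techniques).* Giving a receiver noisy side information is a standard converse technique [12], as is comparing it with auxiliary receivers [13]. The new step here is the schedule of cancellations. The classical worst-noise theorem [14] assumes a Gaussian input, whereas (2) allows any $(V,\mathbf S)$.

For interference confined to few dimensions, the relevant function is
$$\Phi(P)=\min_{\lambda\ge e}\frac12\left(\frac P\lambda+\ln\lambda-1\right)=\begin{cases}P/(2e),&0\le P\le e,\\[2pt] \frac12\ln P,&P\ge e.\end{cases} \tag{3}$$
It is continuous, strictly increasing and concave.

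**Corollary 1** *(Blockwise Form).* Partition the coordinates into blocks of sizes $n_j$. If the part of $\mathbf X$ in block $j$ has expected energy at most $n_jP_j$, then
$$I(V;\mathbf S+\mathbf Z)\le I(V;\mathbf S+\mathbf X)+\sum_jn_j\Phi(P_j).$$

*Proof:* See Appendix B.

### B. Communication Resource Management

*1) Problem Formulation:* Partition the time-frequency plane into finitely many blocks of areas $A_j>0$, with $\sum_jA_j=BT$. Block $j$ contains $n_j=2mA_j+O(1)$ coordinates. Let $\mathbf X_{kj}$ be the part of $\mathbf X_k$ in that block. A code sequence has *SNR profile* $\{P_{kj}\}$ if
$$\limsup_{m\to\infty}\frac{\mathbb E\|\mathbf X_{kj}\|^2}{n_j}\le P_{kj}\quad\text{for all }k,j.$$
We ask which profiles permit reliable aggregation.

*2) Properties of Feasible Profiles:*

**Proposition 1** *(Achievability).* Suppose that
$$\sum_j2A_j\Phi(P_{kj})>\tilde L\quad\text{for every }k.$$
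Then, for every sufficiently large prime $q$, there is a reliable sequence with this profile. It has $\mathbf X_{kj}=0$ whenever $P_{kj}=0$.

*Proof:* See Appendix C.

Each device's condition involves only its own powers. The next result shows that these conditions are necessary up to a small total deficit.

**Proposition 2** *(Converse).* For every reliable sequence with profile $\{P_{kj}\}$, over any prime field, and every $\epsilon\in(0,1)$,
$$\sum_{k=1}^K\left[\tilde L-\sum_j2A_j\Phi\!\left(\frac{P_{kj}}{1-\epsilon}\right)\right]^+\le BT\ln\left(1+\frac{\sum_{k,j}A_jP_{kj}}{\epsilon BT}\right). \tag{4}$$

*Proof:* See Appendix D.

*3) Capacity and Energy per Bit:* For the moment, let every device use the entire round. Let $R_K^*(P)$ be the supremum of reliable rates $\tilde L/(2BT)$, over all prime fields, when every device has SNR $P$. For a general profile, define
$$\rho=\frac{KL}{BT},\qquad \mathcal E=\frac{\sum_{k,j}A_jP_{kj}}{KL}.$$
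Here $\rho$ is the total load in bit/s/Hz, and $\mathcal E$ is the average received energy per bit divided by $N_0$.

**Corollary 2** *(Many-Device Limits).* For every $P>0$,
$$\Phi(P)\le R_K^*(P)\le\Phi\!\left(\frac{KP}{K-1}\right)+\frac{\ln(1+K^2P)}{2K}. \tag{5}$$
Hence $R_K^*(P)\to\Phi(P)$. If $\rho>1$, every reliable sequence also satisfies
$$\mathcal E\ge e\left(1-\frac1\rho\right)\left(\ln2-\frac{\ln(1+2\rho^2)}{\rho}\right). \tag{6}$$
If $\tilde L\le BT$, every $\mathcal E>e\ln2$ is achievable.

*Proof:* For (5), use Propositions 1 and 2 with one block and $\epsilon=1/K$.

For (6), use $\Phi(P)\le P/(2e)$ and $\epsilon=1/\rho$ in (4). This gives
$$\ln2\le\frac{\mathcal E}{e(1-1/\rho)}+\frac{\ln(1+\rho^2\mathcal E)}{\rho}.$$
Thus (6) holds when $\mathcal E\le2$. It is trivial otherwise, because $e\ln2<2$. The last claim follows from Proposition 1 with $P=\mathcal EL/(BT)$. ∎

**Remark 2** *(Energy Floor).* As the load grows, the right side of (6) tends to $e\ln2$, or 2.75 dB. This is 4.34 dB above the Shannon limit.

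### C. Joint C² Resource Management

*1) Problem Formulation:* Associate with device $k$ the scalar problem
$$\textbf{(P1)}\qquad E_k=\min_{0<t<T}\left\{\frac{a_kW^3}{(T-t)^2}+\frac{N_0Bt}{h_k^2}\,2^{\frac{L}{Bt}}\right\}.$$
Write $\hat E=\sum_kE_k$.

*2) Properties of the Optimal Policy:*

**Lemma 2** *(Energy-Time Rate Equilibrium).* Problem P1 has a unique minimizer $t_k^*$. With $\lambda_k=2^{L/(Bt_k^*)}$, it is determined by
$$\frac{2a_kW^3}{(T-t_k^*)^3}=\frac{N_0B}{h_k^2}\,\lambda_k(\ln\lambda_k-1). \tag{7}$$
In particular, $\lambda_k>e$. Put $\nu_k=N_0\lambda_k/h_k^2$. For all $t\in(0,T)$ and $P\ge0$,
$$\frac{a_kW^3}{(T-t)^2}+\frac{N_0BtP}{h_k^2}\ge E_k-\nu_k\left(\tilde L-2Bt\,\Phi(P)\right). \tag{8}$$

*Proof:* See Appendix E.

> **Theorem 2** *(Minimum Sum Energy).* Let $\bar\nu=\max_k\nu_k$ and $\bar h=\max_kh_k$. For every $K\ge2$ and $\epsilon\in(0,1)$,
> $$(1-\epsilon)\left[\hat E-\bar\nu BT\ln\left(1+\frac{\bar h^2\hat E}{\epsilon N_0BT}\right)\right]\le E^*\le\hat E. \tag{9}$$
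> Under Assumption 1, $\hat E=\Theta(K)$ and
> $$0\le\hat E-E^*=O(\log K).$$

*Proof:* See Appendix F.

**Remark 3** *(Cost of Sharing the Channel).* A device alone in the band would pay
$$\frac{N_0Bt}{h_k^2}\left(2^{L/(Bt)}-1\right)$$
for its upload. Problem P1 differs only in dropping the term $-1$. Asymptotically, this is the entire cost of sharing the channel, even with unequal upload windows. By contrast, the multiple-access sum-rate bound shows that decoding all gradients costs at least $N_0BT(2^{KL/(BT)}-1)/\bar h^2$.

*3) Policy Computation:* Each device solves (7) by bisection, using only its own $a_k$ and $h_k$. It computes for $T-t_k^*$ seconds with the split of Section II-B. It then transmits over the whole band with the code of Appendix C, at a received SNR just above $\lambda_k$. No bandwidth allocation is needed.

### D. Discussion on the Energy-Latency Tradeoff

Let $E_0=eN_0\tilde L\sum_kh_k^{-2}$. We have $Bt\,2^{L/(Bt)}\ge e\tilde L$, with equality at $t=\tilde L/B$. Therefore
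$$\hat E\ge E_0+\frac{W^3\sum_ka_k}{T^2},$$
and, when $T>\tilde L/B$,
$$\hat E\le E_0+\frac{W^3\sum_ka_k}{(T-\tilde L/B)^2}.$$
For every $T$, these give
$$\sqrt{\frac{W^3\sum_ka_k}{\hat E-E_0}}\;\le\;T\;\le\;\sqrt{\frac{W^3\sum_ka_k}{\hat E-E_0}}+\frac{\tilde L}{B}.$$
For unrestricted coding and many devices, this is a scaling law of the kind asked for in [1]. Up to an additive $\tilde L/B$, latency varies as the inverse square root of the energy above a fixed communication floor. The limit $K\to\infty$ is taken at fixed $T$.

## IV. C² Aware Scheduling

Suppose the server aggregates the gradients of $M$ selected devices, where $2\le M\le K$. The other devices stay idle. Let $E_M^*$ be the minimum sum energy over all selections and codes. Let $\hat E_M$ be the sum of the $M$ smallest values $E_k$.

**Corollary 3** *(Scheduling by Sorting).* Under Assumption 1,
$$0\le\hat E_M-E_M^*=O(\log M),$$
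with a constant independent of $K$.

*Proof:* Apply Theorem 2 to each selection. Its error is uniformly $O(\log M)$, and $E_k$ does not depend on the selection. Now minimize over selections. ∎

The heuristic of [1] also sorts individual energies, evaluated with bandwidth $B/K$. With the metric of P1 and the code of Appendix C, sorting is asymptotically optimal over all schemes in our model.

## V. Extension: Frequency-Selective Channels

Divide the band into a fixed number $F$ of equal subbands, with known gains $h_{k,f}>0$. Transmit energy on subband $f$ is charged using $h_{k,f}$ in place of $h_k$. For real $x$, define
$$E_k(x)=\inf\left\{\frac{a_kW^3}{(T-t)^2}+\frac{N_0Bt}{F}\sum_f\frac{P_f}{h_{k,f}^2}\ :\ \frac{2Bt}{F}\sum_f\Phi(P_f)\ge x\right\},$$
where $0<t<T$ and $P_f\ge0$.

**Theorem 3** *(Minimum Energy with Selective Channels).* Replace the condition on gains in Assumption 1 by $h_{\min}\le\max_fh_{k,f}\le h_{\max}$ for every $k$. Then
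$$0\le\sum_kE_k(\tilde L)-E^*=O(\log K).$$

*Proof:* See Appendix G.

**Remark 4** *(On-Off Power Control).* For fixed $t$, there is a Lagrange multiplier $\nu$ such that each $P_f$ maximizes $2\nu\Phi(P)-N_0P/h_{k,f}^2$. Hence $P_f=\nu h_{k,f}^2/N_0$ if this number exceeds $e$, and $P_f=0$ if it is below $e$. Subbands at the threshold may be used part of the time. Each device thus sends a constant power density on its own good subbands, without channel inversion.

## VI. Numerical Results

Table I evaluates (5). These are values of the proved bounds, and no simulation is involved. The improvement over the cut-set bound is largest in relative terms at low SNR. At high SNR, more devices are needed before (5) becomes the better bound.

**Table I.** Rates in nats per real channel use.

| SNR $P$ | Cut-set bound | Upper bound, $K=100$ | Upper bound, $K=1000$ | Limit $\Phi(P)$ |
|---|---|---|---|---|
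| 0.25 | 0.112 | 0.086 | 0.052 | 0.046 |
| 1 | 0.347 | 0.232 | 0.191 | 0.184 |
| $e$ | 0.657 | 0.556 | 0.508 | 0.500 |
| 10 | 1.199 | 1.214 | 1.160 | 1.151 |

## Appendix

### A. Proof of Lemma 1

We use the following fact repeatedly. If $(\mathbf U,\mathbf R)$ is independent of $(V,\mathbf S)$, then for every measurable $f$,
$$I\big(V;f(\mathbf S+\mathbf U,\mathbf R)\big)\le I(V;\mathbf S+\mathbf U)+I(\mathbf U;\mathbf R). \tag{10}$$
It follows from data processing, the chain rule, and
$$I(V;\mathbf R\mid\mathbf S+\mathbf U)\le I(V,\mathbf S,\mathbf U;\mathbf R)=I(\mathbf U;\mathbf R).$$

Take $\mathbf U=\sqrt\ell\,\mathbf X+\mathbf Z$ and $\mathbf R=\sqrt s\,\mathbf X+\mathbf Z'$, where $\mathbf Z'$ is a fresh standard Gaussian vector. These observations are conditionally independent given $\mathbf X$. The combination $\sqrt\ell\,\mathbf U+\sqrt s\,\mathbf R$ is sufficient for $\mathbf X$, so $I(\mathbf X;\mathbf U,\mathbf R)=J(c)$. Thus
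$$I(\mathbf U;\mathbf R)=J(\ell)+J(s)-J(c).$$

Now form
$$(1+s)(\sqrt p\,\mathbf S+\mathbf U)-\sqrt{\ell s}\,\mathbf R=(1+s)\sqrt p\,\mathbf S+\sqrt\ell\,\mathbf X+(1+s)\mathbf Z-\sqrt{\ell s}\,\mathbf Z'.$$
The Gaussian noise here has variance $\sigma^2=(1+s)^2+\ell s$. Dividing by $\sigma$ gives a channel with parameters
$$p'=\frac{p(1+s)^2}{\sigma^2},\qquad \ell'=\frac{\ell}{\sigma^2}.$$
Since $\sigma^2+\ell=(1+s)(1+c)$, these satisfy (1). Apply (10) with $\sqrt p\,\mathbf S$ in place of $\mathbf S$. ∎

### B. Proofs of Theorem 1 and Corollary 1

*Step 1: Preliminaries.* Let $\boldsymbol\Sigma\succeq\mathbf I$ be diagonal. In (10), take an independent $\mathbf R\sim\mathcal N(0,\boldsymbol\Sigma-\mathbf I)$ and $\mathbf U=\mathbf Z+\mathbf R$. This gives
$$I(V;\mathbf S+\mathbf Z)\le I(V;\mathbf S+\boldsymbol\Sigma^{1/2}\mathbf Z)+\tfrac12\ln\det\boldsymbol\Sigma. \tag{11}$$
Taking instead $\mathbf U=\sqrt\ell\,\mathbf X+\mathbf Z$ and $\mathbf R=\mathbf X$ gives
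$$\Psi(p,0)\le\Psi(p,\ell)+J(\ell). \tag{12}$$
The Gaussian capacity bound and $\ln(1+x)\le x$ give
$$J(c)\le\tfrac c2\,\mathbb E\|\mathbf X\|^2. \tag{13}$$

It suffices to prove
$$\Psi(e,0)\le I(V;\mathbf S+\mathbf X)+\tfrac12\mathbb E\|\mathbf X\|^2, \tag{14}$$
because applying (14) to $(\mathbf S/\sqrt e,\mathbf X/\sqrt e)$ yields (2).

*Step 2: Invariants.* Fix $\ell_0\in(0,1)$, and put
$$p_0=(1+\sqrt{\ell_0})^2,\qquad \eta=\frac12-\frac{\ell_0}{1+\ell_0}>0,\qquad \omega=\frac{p_0}{2(1+\ell_0)}\le1.$$
We construct numbers $p_i,\ell_i>0$ and finite multisets $\Pi_i$ of positive numbers with sum one, such that
$$\frac{\ell_i}{1+\ell_i}=\sum_{c\in\Pi_i}\frac{c^2}{1+c}-\eta, \tag{15}$$
$$\frac{p_i}{1+\ell_i}=\omega\prod_{c\in\Pi_i}(1+c), \tag{16}$$
$$\Psi(p_i,\ell_i)\le I(V;\mathbf S+\mathbf X)+\sum_{c\in\Pi_i}J(c). \tag{17}$$

Start with $\Pi_0=\{1\}$. Equations (15) and (16) hold by definition. For (17), apply (10) with $\mathbf U=\mathbf X$ and $\mathbf R=\mathbf X-\mathbf Z$, noting that
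$$\sqrt{p_0}\,(\mathbf S+\mathbf X)-\mathbf R=\sqrt{p_0}\,\mathbf S+\sqrt{\ell_0}\,\mathbf X+\mathbf Z.$$

*Step 3: Cutting the longest piece.* Let $c$ be a largest element of $\Pi_i$, and write $\ell=\ell_i$. Since the elements sum to one, (15) gives
$$\frac c{1+c}\ge\sum_{c'\in\Pi_i}c'\cdot\frac{c'}{1+c'}=\frac\ell{1+\ell}+\eta.$$
The map $x\mapsto x/(1+x)$ is increasing and 1-Lipschitz on $[0,\infty)$. Hence $s=c-\ell\ge\eta$.

Obtain $\Pi_{i+1}$ by replacing $c$ with $\ell$ and $s$. Obtain $(p_{i+1},\ell_{i+1})$ from Lemma 1. That lemma preserves (17).

By (1), both sides of (16) are multiplied by $(1+\ell)(1+s)/(1+c)$, so (16) is preserved.

Finally, using $x^2/(1+x)=x-1+1/(1+x)$, we find
$$\frac{c^2}{1+c}-\frac{\ell^2}{1+\ell}-\frac{s^2}{1+s}=\frac\ell{1+\ell}-\frac\ell{(1+s)(1+c)}.$$
By (1), both sides of (15) therefore decrease by the same amount.

*Step 4: Passing to the limit.* Since $s\ge\eta$ and $c\ge\ell$, equation (1) gives
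$$\frac{\ell_{i+1}}{1+\ell_{i+1}}\le\frac1{1+\eta}\cdot\frac{\ell_i}{1+\ell_i}.$$
Thus $\ell_i\to0$. Also, $\ln(1+c)\ge c/(1+c)=c-c^2/(1+c)$. Equations (15) and (16) then imply
$$p_i\ge\bar p_i:=\omega\,e^{1-\eta-\ell_i},\qquad \bar p_i\le e.$$
By (11), data processing and (12), in that order,
$$\Psi(e,0)-\frac n2\ln\frac e{\bar p_i}\le\Psi(\bar p_i,0)\le\Psi(p_i,0)\le\Psi(p_i,\ell_i)+J(\ell_i).$$
Using (13) and (17), we obtain
$$\Psi(e,0)\le I(V;\mathbf S+\mathbf X)+\frac{1+\ell_i}2\,\mathbb E\|\mathbf X\|^2+\frac n2(\eta+\ell_i-\ln\omega).$$
Let $i\to\infty$, and then let $\ell_0\uparrow1$. Since $\eta\to0$ and $\omega\to1$, this proves (14).

*Step 5: Sharpness.* Take $n=1$, $V=S\sim\mathcal N(0,v)$ and $X\sim\mathcal N(0,e)$. As $v\to\infty$,
$$I(V;S+Z)-I(V;S+X)=\frac12\ln\frac{1+v}{1+v/e}\longrightarrow\frac12=\frac{\mathbb EX^2}{2e}.$$
This completes the proof of Theorem 1.

For Corollary 1, let $\boldsymbol\Sigma$ have diagonal entries $s_j=\max\{1,P_j/e\}$ on block $j$. Apply (11). Then apply Theorem 1 to $\boldsymbol\Sigma^{-1/2}\mathbf S$ and $\boldsymbol\Sigma^{-1/2}\mathbf X$. The total added term is at most
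$$\sum_jn_j\left(\frac12\ln s_j+\frac{P_j}{2es_j}\right)=\sum_jn_j\Phi(P_j).\qquad∎$$

### C. Proof of Proposition 1

The construction combines syndrome decoding [5] with the selection of typical words from cosets, as in [10]. A single linear map across all blocks accommodates the unequal windows.

*Step 1: Bursts.* If $0<P_{kj}<e$, let device $k$ use SNR $e$ on a fraction $P_{kj}/e$ of block $j$, and remain silent on the rest. This preserves both its energy and its value of $\sum_j2A_j\Phi(P_{kj})$.

After subdividing the blocks, we may therefore assume that each $P_{kj}$ is either zero or at least $e$. Call $(k,j)$ *active* in the second case. Choose $\eta>0$ such that, for every $k$,
$$\sum_{j:\,(k,j)\text{ active}}A_j\ln P_{kj}>\tilde L+10\eta BT. \tag{18}$$

*Step 2: Quantization.* Let $\zeta$ be the integer nearest to $Z/\Delta$, where $Z\sim\mathcal N(0,1)$. For small enough $\Delta>0$,
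$$H(\zeta)\le\tfrac12\ln(2\pi e/\Delta^2)+\eta.$$
For small enough $\Delta$, each active pair also has a bounded integer-valued variable $\xi_{kj}$ with
$$\Delta^2\,\mathbb E\xi_{kj}^2<P_{kj},\qquad H(\xi_{kj})\ge\tfrac12\ln(2\pi eP_{kj}/\Delta^2)-\eta.$$
To obtain it, take a Gaussian of variance slightly below $P_{kj}$, condition it on a large interval, divide by $\Delta$ and round. Both entropy estimates hold because quantized entropy plus $\ln\Delta$ converges to differential entropy [15, Section 8.3].

Fix such a $\Delta$, and any prime $q$ larger than twice every possible value of $|\xi_{kj}|$.

For large $m$, typicality gives a set $\mathcal U_{kj}\subset\mathbb Z^{n_j}$ with at least $e^{n_j(H(\xi_{kj})-\eta)}$ elements. Its elements have entries in the support of $\xi_{kj}$ and satisfy $\|\Delta\mathbf u\|^2\le n_jP_{kj}$. They are distinct modulo $q$.

*Step 3: Parity checks.* With probability tending to one, the rounded noise $\boldsymbol\zeta_j$ of block $j$ lies in a fixed set of size at most $e^{n_j(H(\zeta)+\eta)}$. Put
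$$r_j=\left\lceil\frac{n_j(H(\zeta)+2\eta)}{\ln q}\right\rceil,$$
and draw $\mathbf H_j$ uniformly from $\mathbb F_q^{r_j\times n_j}$. The probability that some member of that set differs from $\boldsymbol\zeta_j$ modulo $q$ but has the same syndrome is at most $e^{-\eta n_j}$. We can therefore fix $\mathbf H_j$ so that $\boldsymbol\zeta_j\bmod q$ is recoverable from $\mathbf H_j\boldsymbol\zeta_j$ with vanishing error.

For each active pair, choose a most frequent syndrome $\mathbf s_{kj}$ on $\mathcal U_{kj}$, and let
$$\mathcal B_{kj}=\{\mathbf u\in\mathcal U_{kj}:\mathbf H_j\mathbf u=\mathbf s_{kj}\}.$$
By the pigeonhole principle,
$$\ln|\mathcal B_{kj}|\ge n_j\left(\tfrac12\ln P_{kj}-5\eta\right)-\ln q.$$
For inactive pairs, put $\mathcal B_{kj}=\{0\}$ and $\mathbf s_{kj}=0$. Let $\mathcal B_k=\prod_j\mathcal B_{kj}$. By (18), $q^d/|\mathcal B_k|\to0$.

*Step 4: Encoding.* The shared randomness consists of independent uniform $\mathbf D\in\mathbb F_q^{d\times n}$ and $\mathbf b_1,\dots,\mathbf b_K\in\mathbb F_q^d$. Device $k$ looks for $\mathbf u_k\in\mathcal B_k$ with
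$$\mathbf D\mathbf u_k+\mathbf b_k=\mathbf g_k,$$
and sends $\mathbf X_k=\Delta\mathbf u_k$. If there is no such vector, it sends zero.

Each candidate succeeds with probability $q^{-d}$, and these events are pairwise independent. By Chebyshev's inequality, encoding fails with probability at most $q^d/|\mathcal B_k|$, whatever $\mathbf g_k$ is.

*Step 5: Decoding.* Suppose all encoders succeed. Rounding $\mathbf Y/\Delta$ gives $\sum_k\mathbf u_k+\boldsymbol\zeta$. On block $j$, the server applies $\mathbf H_j$ and subtracts $\sum_k\mathbf s_{kj}$, which leaves $\mathbf H_j\boldsymbol\zeta_j$. It recovers the rounded noise modulo $q$, and hence $\sum_k\mathbf u_k$ modulo $q$. It outputs
$$\mathbf D\sum_k\mathbf u_k+\sum_k\mathbf b_k=\mathbf g.$$
There are finitely many devices and blocks, so the total error probability tends to zero. ∎

### D. Proof of Proposition 2

Write $\mathbf Z=\sqrt\epsilon\,\mathbf Z_1+\sqrt{1-\epsilon}\,\mathbf Z_2$, with independent standard Gaussian vectors. Define
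$$\tilde{\mathbf Y}=\sum_i\mathbf X_i+\sqrt\epsilon\,\mathbf Z_1,\qquad \mathbf S_k=\tilde{\mathbf Y}-\mathbf X_k,$$
$$V_k=\mathbf g-\mathbf g_k,\qquad \delta_k=I(V_k;\tilde{\mathbf Y}\mid Q).$$
Data processing and Fano's inequality give
$$H(\mathbf g\mid\tilde{\mathbf Y},Q)\le H(\mathbf g\mid\mathbf Y,Q)=o(m). \tag{19}$$

*Step 1: One device.* Since $K\ge2$, the words $\mathbf g$ and $\mathbf g_k$ are independent. Hence
$$m\tilde L-o(m)\le I(\mathbf g;\mathbf Y\mid\mathbf g_k,Q)=I(V_k;\mathbf S_k+\sqrt{1-\epsilon}\,\mathbf Z_2\mid Q).$$
Given $Q$, the vector $\mathbf X_k$ is independent of $(V_k,\mathbf S_k)$. Apply Corollary 1 conditionally on $Q$, after dividing by $\sqrt{1-\epsilon}$. Averaging over $Q$ and using the concavity of $\Phi$ gives
$$m\tilde L\le\delta_k+m\sum_j2A_j\Phi\!\left(\frac{P_{kj}}{1-\epsilon}\right)+o(m). \tag{20}$$

*Step 2: All devices.* The words $V_k$ and $\mathbf g$ are also independent. Given $\mathbf g$, each of $V_k$ and $\mathbf g_k$ determines the other. Therefore
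$$\delta_k\le I(V_k;\tilde{\mathbf Y}\mid\mathbf g,Q)=I(\mathbf g_k;\tilde{\mathbf Y}\mid\mathbf g,Q)\le I(\mathbf g_k;\tilde{\mathbf Y},\mathbf g\mid Q).$$
Independence of the $\mathbf g_k$, followed by (19), yields
$$\sum_k\delta_k\le I(\mathbf g_1,\dots,\mathbf g_K;\tilde{\mathbf Y},\mathbf g\mid Q)=I(\mathbf g_1,\dots,\mathbf g_K;\tilde{\mathbf Y}\mid Q)+o(m).$$
Given $Q$, the inputs are independent, so their variances add. The Gaussian capacity bound and Jensen's inequality give
$$\sum_k\delta_k\le\frac n2\ln\left(1+\frac{\sum_k\mathbb E\|\mathbf X_k\|^2}{\epsilon n}\right)+o(m). \tag{21}$$
Combine (20), (21) and $\delta_k\ge0$. Dividing by $m$ and passing to the limit proves (4). ∎

### E. Proof of Lemma 2

The objective of P1 is strictly convex and diverges at both ends of $(0,T)$. Setting its derivative to zero gives (7). The left side of (7) is positive, so $\lambda_k>e$.

By (3),
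$$P-2\lambda_k\Phi(P)\ge-\lambda_k(\ln\lambda_k-1).$$
Consequently,
$$\frac{a_kW^3}{(T-t)^2}+\frac{N_0BtP}{h_k^2}-2\nu_kBt\,\Phi(P)\ge\frac{a_kW^3}{(T-t)^2}-\nu_kB(\ln\lambda_k-1)\,t.$$
The right side is convex in $t$, and (7) shows that it is minimized at $t_k^*$. Since $Bt_k^*\ln\lambda_k=\tilde L$, its minimum is $E_k-\nu_k\tilde L$. This is (8). ∎

### F. Proof of Theorem 2

*Upper bound.* Give device $k$ the window $t_k^*$ and any SNR above $\lambda_k$ throughout that window. Cut the round at all starting times to form blocks. Since $2Bt_k^*\Phi(\lambda_k)=\tilde L$, Proposition 1 applies. Letting the SNRs decrease to $\lambda_k$ gives $E^*\le\hat E$.

*Lower bound.* Let $E$ be achievable with windows $\{t_k\}$, and form blocks in the same way. Pass to a subsequence on which all block SNRs converge. Let $P_k$ be the limiting average SNR of device $k$ over its window. Then
$$\sum_k\left[\frac{a_kW^3}{(T-t_k)^2}+\frac{N_0Bt_kP_k}{h_k^2}\right]\le E,\qquad \sum_kBt_kP_k\le\frac{\bar h^2E}{N_0}.$$
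Put
$$x_k=\left[\tilde L-2Bt_k\Phi\!\left(\frac{P_k}{1-\epsilon}\right)\right]^+.$$
Proposition 2 and the concavity of $\Phi$ give
$$\sum_kx_k\le BT\ln\left(1+\frac{\bar h^2E}{\epsilon N_0BT}\right). \tag{22}$$
Apply (8) with $t=t_k$ and $P=P_k/(1-\epsilon)$, and sum over $k$. This gives
$$\frac E{1-\epsilon}\ge\hat E-\bar\nu\sum_kx_k.$$
Insert (22), let $E\downarrow E^*$, and use $E^*\le\hat E$ inside the logarithm. This proves (9).

*Asymptotics.* Under Assumption 1, evaluating P1 at $t=T/2$ bounds every $E_k$ by a constant. On the other hand,
$$E_k\ge\frac{N_0\tilde L}{h_{\max}^2}\cdot\frac{\lambda_k}{\ln\lambda_k}\ge\frac{eN_0\tilde L}{h_{\max}^2}.$$
Thus $\hat E=\Theta(K)$, and the $\lambda_k$ and $\nu_k$ are uniformly bounded. Taking $\epsilon=1/K$ in (9) gives $\hat E-E^*=O(\log K)$. ∎

### G. Proof of Theorem 3

For the upper bound, choose nearly optimal parameters in each $E_k(\tilde L)$ and increase the powers slightly. Apply Proposition 1 to the blocks defined by the subbands and starting times.

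For the lower bound, use the variables $t$ and $y_f=tP_f$. The objective defining $E_k(x)$ is then convex, and each $t\,\Phi(y_f/t)$ is jointly concave. Hence $E_k(x)$ is convex, nonnegative and nondecreasing in $x$.

Using only the best subband with $t=T/2$ shows that $E_k(2\tilde L)\le\kappa$, for a constant $\kappa$ independent of $k$ and $K$. By convexity, for every $x\ge0$,
$$E_k(\tilde L-x)\ge E_k(\tilde L)-\frac{\kappa}{\tilde L}\,x. \tag{23}$$

Let $E$ be achievable. As in Appendix F, pass to limiting SNRs $P_{k,f}$, averaged over the window of device $k$ on subband $f$. Put
$$x_k=\left[\tilde L-\frac{2Bt_k}F\sum_f\Phi\!\left(\frac{P_{k,f}}{1-\epsilon}\right)\right]^+.$$
Proposition 2 gives (22), with $h_{\max}$ in place of $\bar h$. The window $t_k$ and the powers $P_{k,f}/(1-\epsilon)$ are feasible for $E_k(\tilde L-x_k)$. By (23),
$$\frac E{1-\epsilon}\ge\sum_kE_k(\tilde L)-\frac\kappa{\tilde L}\sum_kx_k.$$
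Take $\epsilon=1/K$, let $E\downarrow E^*$, and use $E^*\le\sum_kE_k(\tilde L)\le\kappa K$. The resulting error is $O(\log K)$. ∎
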